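# Double Robustness without a Censoring Model: Optimal Estimation of the Hazard Difference for Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary treatment is assumed to shift each cause-specific hazard by a constant, with the effect of the covariates left unspecified. The estimators of Rava and Xu (2021) need either correct outcome models, or correct models for both treatment and censoring. We remove the censoring model from this requirement. A score localized near the time origin gives consistency if either the propensity score or the outcome models are estimated consistently, and it gives Wald intervals from the propensity score alone.

We also determine the best possible accuracy. Suppose that the censoring distribution, the propensity score and the cumulative hazards are fitted with errors $a$, $b$ and $c$. For bounded hazards the minimax risk has order $n^{-1/2}+bc+\min(a,\,c,\,b+n^{-1/3})$, and we find the exact order for every degree of smoothness in time. Inside the root-$n$ range we attain the semiparametric efficiency bound. Finally, any root-$n$ estimator can be given the new protection, at an optimal rate, without changing its limiting distribution.

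## 1 Introduction

In cohort studies of ageing, death competes with the outcome of interest, and participants drop out for reasons that may involve both their exposure and their health. Rava and Xu (2021) met these features in an analysis of mid-life drinking and cognitive impairment. Such an analysis involves models for treatment, for the outcomes and for dropout, and the last is often the least understood. Even in a randomized trial, the usual estimators of a hazard difference can be inconsistent when the other two models are wrong.

Doubly robust estimators of a constant hazard difference were developed by Dukes et al. (2019) and Hou et al. (2023), for censoring that is independent of treatment given the covariates. Rava and Xu (2021) allowed competing risks and treatment-dependent censoring, and derived the efficient score. Write $a_n,b_n,c_n$ for the uniform errors of the fitted censoring distribution, propensity score and cumulative hazards. Their main result asserts root-$n$ asymptotic normality, under regularity conditions, in three cases:

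- (a) the censoring and treatment models are correct and are fitted at the root-$n$ rate;
- (b) the outcome models are correct and are fitted at the root-$n$ rate;
- (c) all fits are consistent, and $a_nc_n+b_nc_n=o(n^{-1/2})$.

Their estimators are in general not efficient. Later work on related problems noted that remainders in continuous time are Stieltjes integrals, which a product of uniform errors need not control. That work assumes the integral to be negligible (Ying, 2023; Luo et al., 2025).

We improve the theorem of Rava and Xu in four ways.

First, we add a case in which **only the propensity score is correct** (Theorem 1). This case even allows informative censoring. It is possible because the effect is the same at all times, whereas censoring needs time to distort the risk set.

Second, we construct an estimator that attains the efficiency bound (Theorem 2).

Third, we show how to give any root-$n$ estimator the new protection while keeping its limiting distribution (Theorem 3), and we prove that the resulting rate is optimal (Theorem 5).

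Fourth, we find the **minimax risk up to constants for all values of the three errors** (Theorem 4). This yields a necessary and sufficient condition for the root-$n$ rate. It replaces the condition in (c), which is not sufficient for general fits (Remark 2).

Several ideas are borrowed. Short durations have long been used to avoid selection on unobserved heterogeneity (Heckman and Honoré, 1989; Horowitz, 1999). The minimax formulation with given fits is due to Balakrishnan et al. (2023). Without censoring, Jin and Syrgkanis (2024) and Jin et al. (2025) proved lower bounds of product form, and our term $bc$ is the analogue of theirs. Gu et al. (2026) and Hu and Simchi-Levi (2026) refined the uncensored theory for users who are given learner classes rather than fits. Mixing over small covariate cells follows Robins et al. (2009). The comparison of two estimators in Theorem 3 is in the spirit of Lepski (1990), and Theorem 5 is in the spirit of Brown and Low (1996).

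Section 2 introduces the scores, Section 3 studies the estimators, and Section 4 establishes optimality. A discussion follows, and the proofs are in the Supplementary Materials.

### 1.1 Model and Notation

Let $T$ be the failure time, $\epsilon\in\{1,\dots,J\}$ its cause, $C$ the censoring time, $A\in\{0,1\}$ the treatment and $Z$ the covariates. Follow-up is scaled to $[0,1]$. Put
$$X=\min(T,C,1),\qquad Y(t)=1\{X\ge t\},\qquad N_j(t)=1\{T\le \min(t,C),\ \epsilon=j\}.$$
We observe $n$ independent copies of $(Z,A,X,N_1,\dots,N_J)$, and $\mathbb P_n$ denotes their average. The cause-specific hazards are
$$h_j(t\mid A,Z)=\beta_jA+\lambda_j(t,Z),\qquad j=1,\dots,J. \tag{1}$$
Except in Theorem 1(c), we assume $C\perp(T,\epsilon)\mid(A,Z)$.

Let $\pi(Z)=P(A=1\mid Z)$ and $\Lambda_j(t,Z)=\int_0^t\lambda_j(x,Z)\,dx$. Let $\Lambda_c(t\mid A,Z)$ be the cumulative hazard of $C$, and put
$$\Gamma(t,Z)=\Lambda_c(t\mid1,Z)-\Lambda_c(t\mid0,Z).$$
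For $\theta\in\mathbb R^J$, write $\theta_+=\sum_j\theta_j$ and let $|\theta|$ be the Euclidean norm.

Fix $s\ge1$, $L\ge3$ and $0<\eta\le1/4$, and let $m$ be the largest integer strictly below $s$. For a function $f$ on $[0,1]$ define
$$[f]_s=\sup_{t\ne t'}\frac{|f^{(m)}(t)-f^{(m)}(t')|}{|t-t'|^{s-m}},\qquad \|f\|_s=\max_{k\le m}\|f^{(k)}\|_\infty+[f]_s .$$
Let $\mathcal H=\{f:f(0)=0,\ \|f\|_s\le L\}$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $(s,L,\eta,J)$.

**Assumption 1.** For all $j$ and $z$, $|\beta_j|\le L$ and $\eta\le\pi(z)\le1-\eta$. The functions $\Lambda_j(\cdot,z)$, $\Lambda_c(\cdot\mid0,z)$ and $\Lambda_c(\cdot\mid1,z)$ belong to $\mathcal H$.

For $s=1$ the last condition says only that the hazards are bounded. No smoothness in $z$ is assumed.

As in double machine learning, the fits $\hat\pi,\hat\Gamma,\hat\Lambda_j$ come from an independent training sample and are treated as fixed. Their errors at $z$ are
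$$a_z=1\wedge\sup_t|\hat\Gamma-\Gamma|,\qquad b_z=|\hat\pi-\pi|,\qquad c_z=1\wedge\max_j\sup_t|\hat\Lambda_j-\Lambda_j|.$$

**Assumption 2.** For all $j$ and $z$, $\eta\le\hat\pi(z)\le1-\eta$, $\hat\Lambda_j(\cdot,z)\in\mathcal H$ and $\hat\Gamma(\cdot,z)\in2\mathcal H$. For some $a,b,c\in[0,1]$,
$$E a_Z^2\le a^2,\qquad Eb_Z^2\le b^2,\qquad Ec_Z^2\le c^2 .$$

The first part can be arranged for arbitrary fits, including step functions. Truncate $\hat\pi$, and replace each fitted curve by a nearest element, in the uniform norm, of the compact set $\mathcal H$ or $2\mathcal H$. This at most doubles the errors.

The second part is weaker than a bound that is uniform in $z$, and it involves censoring only through $\Gamma$. An error bound equal to 1 imposes no accuracy at all. We write $a_n,b_n,c_n$ when the bounds vary with $n$.

With the convention $0^0=1$, put
$$\nu=1-1/s,\qquad g=(a\vee c)^\nu,\qquad \Phi=(a\wedge c)\,g=\min(ac^\nu,\,ca^\nu). \tag{2}$$

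## 2 Weighted doubly robust scores

Let $\hat\lambda_j=\partial_t\hat\Lambda_j$ and
$$\hat H(t;\theta)=\{A-\hat\pi(Z)\}\exp[A\{\theta_+t+\hat\Gamma(t,Z)\}].$$
For a bounded weight $w(t,Z)$ define
$$S_j(\theta;w)=\int_0^1w(t,Z)\,\hat H(t;\theta)\,\big[dN_j(t)-Y(t)\{\theta_jA+\hat\lambda_j(t,Z)\}\,dt\big]. \tag{3}$$
Score 1 of Rava and Xu corresponds to $w=\exp\{\hat\Lambda_c(t\mid0,Z)\}$, and their Score 2 to $w=\{(1-\hat\pi)e^{\theta_+t+\hat\Gamma}+\hat\pi\}^{-1}$.

Their efficient score has the same form. Let $H$ be $\hat H$ evaluated at the true parameters, and let $dM_j=dN_j-Yh_j\,dt$. Theorem 1 of Rava and Xu (2021) states, after rearrangement, that the efficient score in model (1) has components
$$S_{\mathrm{eff},j}=\int_0^1\omega_jH\,dM_j,\qquad \omega_j=\big\{(1-\pi)e^{\beta_+t+\Gamma}h_j(t\mid1,Z)+\pi h_j(t\mid0,Z)\big\}^{-1}. \tag{4}$$
These components are uncorrelated. The efficiency bound is therefore $\mathrm{diag}(1/I_j)$, where $I_j=ES_{\mathrm{eff},j}^2$.

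**Lemma 1.** *Define*
$$G=\exp\Big\{-\sum_l\Lambda_l-\Lambda_c(\cdot\mid0,Z)\Big\},\qquad u=\pi(1-\hat\pi)(e^{\hat\Gamma-\Gamma}-1),\qquad V_j(t)=\int_0^tG\,d(\Lambda_j-\hat\Lambda_j).$$
*Then*
$$ES_j(\beta;w)=E\int_0^1w\,(\pi-\hat\pi+u)\,dV_j. \tag{5}$$

The censoring fit enters (5) only through $u$, and $u(0)=0$ however poor the fit is. This suggests concentrating the weight near the origin. Let $K$ be the polynomial of degree at most $2m$ with $\int_0^1K=1$ and $\int_0^1x^kK(x)\,dx=0$ for $1\le k\le2m$. The *local score* is (3) with the weight
$$w_\delta(t)=\delta^{-1}K(t/\delta)\,1\{t\le\delta\}.$$
For $s=1$ we have $K=1$, and follow-up is simply stopped at time $\delta$.

## 3 Estimation and inference

### 3.1 Asymptotic properties using the local score

Let $\Theta=[-L-1,L+1]^J$ and $S=(S_1,\dots,S_J)^\top$. Let $\hat\beta(w)$ minimize $|\mathbb P_nS(\theta;w)|$ over $\Theta$, and write $\hat\beta_\delta=\hat\beta(w_\delta)$. Define
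$$\hat\mu=\mathbb P_n\{A(1-\hat\pi)\},\qquad \zeta_j=(A-\hat\pi)\int w_\delta\,dN_j,\qquad \hat v_j=\frac{\mathbb P_n\zeta_j^2}{n\hat\mu^2},$$
and
$$B(\delta)=b\min(c/\delta,\ c^\nu)+\min(\Phi,\ g\delta^s).$$

**Theorem 1.** *There is $\delta_0\in(0,1)$, depending only on $(s,L,\eta,J)$, such that the following hold under Assumptions 1 and 2 for $0<\delta\le\delta_0$.*

*(a) $E|\hat\beta_\delta-\beta|\lesssim(n\delta)^{-1/2}+B(\delta)$.*

*(b) Consider any sequence of laws and fits with $h_j\ge\eta$ for all $j$. If $\delta\to0$, $n\delta\to\infty$ and $(n\delta)^{1/2}B(\delta)\to0$, then*
$$\big\{(\hat\beta_{\delta,j}-\beta_j)/\hat v_j^{1/2}\big\}_{j=1}^J$$
*converges in distribution to a standard normal vector.*

*(c) Let $s=1$. Replace the conditional independence of $C$, and the conditions on $\Lambda_c$ and $a_z$, by*
$$P(C\le t\mid T,\epsilon,A,Z)\le Lt .$$
*Then (a) and (b) hold with $B(\delta)=b\min(c/\delta,1)+\delta$.*

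*Remark 1.* If $b_nc_n\to0$, the choice $\delta=\delta_0\max\{(b_nc_n)^{1/2},n^{-1/2}\}$ gives consistency for any censoring fit, including $\hat\Gamma=0$.

If $b_n\to0$, part (b) applies whenever $n\delta\to\infty$ and $n\delta(b_n^2+\delta^{2s})\to0$. Such a sequence $\delta$ always exists. The censoring and outcome fits may then both be wrong, and $\hat\pi$ need not be root-$n$ consistent or asymptotically linear. In a randomized trial, part (a) gives the rate $n^{-s/(2s+1)}$.

### 3.2 Asymptotic properties using the efficient score

Divide $[0,1]$ into $k_n$ equal intervals, and let $\bar\lambda_j(t,z)$ be the average of $\hat\lambda_j(\cdot,z)$ over the interval containing $t$. Estimate the weight in (4) by
$$\hat\omega_j(\theta)=\big[(1-\hat\pi)e^{\theta_+t+\hat\Gamma}\{\eta\vee(\theta_j+\bar\lambda_j)\}+\hat\pi(\eta\vee\bar\lambda_j)\big]^{-1}.$$
Starting from $\tilde\beta=\hat\beta_{\delta_0}$, define
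$$\hat I_j=\mathbb P_n\int_0^1\hat\omega_j(\tilde\beta)\hat H(t;\tilde\beta)AY\,dt,\qquad \hat\beta^{\mathrm{eff}}_j=\tilde\beta_j+\hat I_j^{-1}\,\mathbb P_nS_j\{\tilde\beta;\hat\omega_j(\tilde\beta)\}.$$

**Theorem 2.** *Fix a law that satisfies Assumption 1 and $h_j\ge\eta$ for all $j$. Suppose that Assumption 2 holds with $a_n,b_n,c_n\to0$ and*
$$b_nc_n+\Phi_n=o(n^{-1/2}).$$
*Let $k_n\to\infty$ so slowly that $k_n\{c_n+n^{1/2}(b_nc_n+\Phi_n)\}\to0$. Then $\hat I_j\to I_j$ in probability, and*
$$\hat\beta^{\mathrm{eff}}_j-\beta_j=I_j^{-1}\mathbb P_nS_{\mathrm{eff},j}+o_p(n^{-1/2}).$$
*In particular, $n^{1/2}(\hat\beta^{\mathrm{eff}}-\beta)\to\mathcal N\{0,\mathrm{diag}(1/I_j)\}$ in distribution.*

The leading term does not involve the fits. Averaging over a fixed number of cross-fitting folds (Chernozhukov et al., 2018) therefore gives efficiency for the full sample.

### 3.3 Protecting a root-$n$ estimator

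The user does not know which model is correct, so one estimator should cover all cases. Let $\check\beta$ be any estimator, such as $\hat\beta^{\mathrm{eff}}$ or either estimator of Rava and Xu. Put $\delta_n=\delta_0n^{-1/(2s+2)}$, and let $\gamma_n\to\infty$ arbitrarily slowly. Define $\hat\beta^*$ as the point nearest to $\check\beta$ in the closed ball with centre $\hat\beta_{\delta_n}$ and radius $\gamma_n\delta_n^s$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $b_nc_n=O(n^{-1/2})$ and arbitrary $a_n$. Along any such sequence of laws and fits:*

*(a) $E|\hat\beta^*-\beta|=O(\gamma_nn^{-s/(2s+2)})$;*

*(b) if $\check\beta-\beta=O_p(n^{-1/2})$, then $P(\hat\beta^*=\check\beta)\to1$.*

The condition $b_nc_n=O(n^{-1/2})$ holds in each of the three cases of Rava and Xu. Whenever $\check\beta$ is root-$n$ asymptotically normal in one of them, $\hat\beta^*$ has the same limit. In addition, $\hat\beta^*$ is consistent when only a parametric propensity model is correct.

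## 4 Optimality

For given fits, let $\mathcal P(a,b,c)$ be the set of laws satisfying Assumptions 1 and 2. The minimax risk is
$$R_n(a,b,c)=\sup_{\text{fits}}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P(a,b,c)}E_P|\hat\beta-\beta|.$$

Our lower bounds need only $Z$ uniform on $[0,1]$ and the fits $\hat\pi=1/2$, $\hat\Gamma=0$ and $\hat\Lambda_j(t,z)=t$. They hold over the smaller class $\mathcal P_0(a,b,c)$ of laws that satisfy Assumption 1, have this covariate distribution, and obey everywhere
$$|\Lambda_c(t\mid A,z)-t|\le a/2,\qquad |\pi(z)-1/2|\le b,\qquad |\Lambda_j(t,z)-t|\le c .$$
They therefore also apply under the uniform error bounds of Rava and Xu.

In addition to (2), define
$$\Psi=(gn^{-s})^{1/(2s+1)},\qquad q=(a\vee c)^{1/s},\qquad \rho_*=\max\Big\{c^{1/s},\ \frac bg,\ \frac1{n\Phi^2}\Big\}.$$
Let $\ell=\log(e+q/\rho_*)$ if $s>1$ and $\Phi>0$, and let $\ell=1$ otherwise.

**Theorem 4.** *For every $s\ge1$, $n\ge1$ and $a,b,c\in[0,1]$,*
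$$R_n(a,b,c)\asymp n^{-1/2}+bc+\min\{\Phi/\ell,\ bc^\nu+\Psi\}. \tag{6}$$
*In particular, for bounded hazards ($s=1$),*
$$R_n(a,b,c)\asymp n^{-1/2}+bc+\min\{a,\ c,\ b+n^{-1/3}\}.$$
*For every $s$, $R_n\to0$ if and only if $b_nc_n\to0$. Moreover, $R_n=O(n^{-1/2})$ if and only if $b_nc_n+\Phi_n=O(n^{-1/2})$.*

Thus the censoring fit affects the rate, but it has no bearing on whether consistent estimation is possible. With a known propensity score and no other information, the risk is $R_n(1,0,1)\asymp n^{-s/(2s+1)}$. If all three errors equal $n^{-\alpha}$, the root-$n$ rate is attainable exactly when $\alpha\ge s/(4s-2)$.

*Remark 2.* For general fits, case (c) of Rava and Xu can fail even at a fixed law. Let $\pi=1/2$, let $\beta=0$, and let all cause-specific and censoring hazards equal 1. For $0<r\le1$, use the true nuisance functions as fits, except that
$$\hat\Lambda_c(t\mid1,z)=t+\log\{1+\tfrac r4\sin(t/r)\},\qquad \hat\Lambda_1(t,z)=t-\tfrac r4\{1-\cos(t/r)\}.$$
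Both are valid cumulative hazards, with uniform error $O(r)$. By (5), the first component of Score 1 has mean
$$\frac r{64}\int_0^1e^{-Jt}\sin^2(t/r)\,dt\asymp r .$$
The score is bounded and Lipschitz on $\Theta$. If $n^{1/2}r\to\infty$, then with probability tending to one every root is at distance $\gtrsim r$ from $\beta$. For $r=n^{-1/3}$ this occurs although $a_nc_n=O(n^{-2/3})$ and $b_n=0$. For fixed $r$ it shows that Score 1 can be inconsistent when only the propensity score is correct.

The rate in Theorem 3(a) is slower than $n^{-s/(2s+1)}$. The next result shows that this loss is unavoidable.

**Theorem 5.** *There is $\kappa_0>0$, depending only on $(s,L,\eta,J)$, with the following property. For all $n$, all $c\in(0,1]$ and every estimator $\hat\beta$, with $\Delta=\kappa_0c^{s/(s+1)}$,*
$$\sup_{P\in\mathcal P_0(0,1,c)}P(|\hat\beta-\beta|\ge\Delta)+\sup_{P\in\mathcal P_0(1,0,1)}P(|\hat\beta-\beta|\ge\Delta)\ge1 .$$

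Take $c=Mn^{-1/2}$ with $M$ arbitrary. Suppose that an estimator is uniformly root-$n$ consistent whenever $c_n=O(n^{-1/2})$. Then the first term tends to zero, so the estimator cannot be uniformly $O_p(n^{-s/(2s+2)})$ when only the propensity score is correct. Theorem 3, applied with $\check\beta=\hat\beta_{\delta_0}$, is therefore sharp, and even the factor $\gamma_n$ cannot be removed.

## 5 Discussion

For a constant hazard difference, double robustness is a property of the treatment and outcome models alone. A censoring model adds precision, and (6) says exactly how much.

These results have limits. Compared with Rava and Xu we assume bounded hazards and use sample splitting. The new protection relies on the effect being constant in time. The weights that attain (6) depend on the error bounds. Theorem 5 shows that no single estimator can attain (6) for all of them. We have not studied finite-sample performance or data-driven choices of $s$, $\delta$ and $k_n$.

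## 6 Supplementary materials

### 6.1 Technical facts and proof of Lemma 1

We use four standard facts about functions on $[0,1]$.

**(H1)** We have $\|f_1f_2\|_s+\|\int_0^\cdot f_1\,df_2\|_s\lesssim\|f_1\|_s\|f_2\|_s$. Let $F$ be a fixed smooth function on a compact interval containing 0 and the range of $f$, with $F(0)=0$. If $\|f\|_s\lesssim1$, then $\|F\circ f\|_s\lesssim\|f\|_s$.

**(H2)** We have $\|f\|_s\lesssim\|f\|_\infty+[f]_s$. If $\|f\|_s\lesssim1$, the Landau–Kolmogorov inequality gives $\|f'\|_\infty\lesssim\|f\|_\infty^\nu$.

**(H3)** Suppose that $|f(0)|\lesssim1$ and that $\|f^{(k)}\|_\infty\lesssim\rho^{s-k}$ for $1\le k\le m+1$, where $0<\rho\le1$. Then $\|f\|_s\lesssim1$. This follows by treating $|t-t'|\le\rho$ and $|t-t'|>\rho$ separately.

**(H4)** Let $\|f\|_{BV}$ be the supremum norm plus the total variation of $f$ on $[0,x]$. This norm is submultiplicative. If $V$ is absolutely continuous and $V(0)=0$, integration by parts gives $|\int_0^xf\,dV|\le\|f\|_{BV}\|V\|_\infty$.

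*Proof of Lemma 1.* Under (1),
$$E\{Y(t)\mid A,Z\}=Ge^{-A(\beta_+t+\Gamma)},\qquad E\{dN_j(t)\mid A,Z\}=E\{Y(t)\mid A,Z\}\,h_j\,dt .$$
Hence $ES_j(\beta;w)=E\int w\,E\{\hat H(t;\beta)Y(t)\mid Z\}\,d(\Lambda_j-\hat\Lambda_j)$. Moreover,
$$E\{\hat H(t;\beta)Y(t)\mid Z\}=G\{\pi(1-\hat\pi)e^{\hat\Gamma-\Gamma}-(1-\pi)\hat\pi\}=G(\pi-\hat\pi+u).\qquad\square$$

Fix $z$ and $j$, and write $V=V_j$. Then $u(0)=V(0)=0$. Facts (H1), (H4) and (H2) give
$$\|u\|_s+\|V\|_s\lesssim1,\quad \|u\|_\infty\lesssim a_z,\quad \|V\|_\infty\lesssim c_z,\quad \|u'\|_\infty\lesssim a_z^\nu,\quad \|V'\|_\infty\lesssim c_z^\nu. \tag{7}$$
When averaging over $Z$ we use the Cauchy–Schwarz and Jensen inequalities, as in $E(a_Zc_Z^\nu)\le ac^\nu$.

### 6.2 Proofs of the asymptotic results

Put $K_0=\max(2,\sup_{[0,1]}|K|)$.

**Lemma 2.** *There is $\delta_0\in(0,1)$ with the following property. Let $w(t)$ be bounded and vanish for $t>\delta$, where $\delta\le\delta_0$. Suppose that*
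$$\int w=1,\qquad \int|w|\le K_0,\qquad \sup_t\,t|w(t)|\le K_0 .$$
*Then $E|\hat\beta(w)-\beta|\lesssim n^{-1/2}(\int w^2)^{1/2}+\max_j|ES_j(\beta;w)|$.*

*Proof.* Uniformly on $\Theta$, $|\hat H(t;\theta)-(A-\hat\pi)|\lesssim t$. Also,
$$\frac{\partial S_j}{\partial\theta_l}=-1\{j=l\}\int w\hat HAY\,dt+\int tw\,A\hat H\,\{dN_j-Y(\theta_jA+\hat\lambda_j)\,dt\}.$$
The first integral equals $A(1-\hat\pi)+O(\delta+1\{X\le\delta\})$. The second is $O(\delta+1\{X\le\delta\})$. In operator norm, therefore,
$$\sup_{\theta\in\Theta}\|\nabla\mathbb P_nS(\theta;w)+\hat\mu\,\mathrm{Id}\|\lesssim\delta+\mathbb P_n1\{X\le\delta\}. \tag{8}$$

We have $E\hat\mu\ge\eta^2$ and $P(X\le\delta)\lesssim\delta$. Choose $\delta_0$ small. By Hoeffding's inequality, outside an event of probability exponentially small in $n$, $\hat\mu\ge\eta^2/2$ and the left side of (8) is at most $\eta^2/4$. Integrating the derivative along the segment from $\beta$ to $\hat\beta(w)$ then gives
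$$\tfrac{\eta^2}4|\hat\beta(w)-\beta|\le|\mathbb P_nS(\hat\beta(w);w)-\mathbb P_nS(\beta;w)|\le2|\mathbb P_nS(\beta;w)|.$$

The process $N_j$ has at most one jump, whose subdensity is bounded. Hence $ES_j^2(\beta;w)\lesssim\int w^2$. The result follows because $\Theta$ is bounded and $\int w^2\ge1$. $\square$

#### Proof of Theorem 1

*Part (a).* The weight $w=w_\delta$ satisfies Lemma 2, and $\int w^2\lesssim1/\delta$. It remains to bound (5). By (7) and (H4),
$$\Big|\int w\,dV\Big|\lesssim\min(c_z/\delta,\ c_z^\nu).$$
This gives the first term of $B(\delta)$.

On $[0,\delta]$ we have $|u|\lesssim\delta a_z^\nu$, $|w|\lesssim\delta^{-1}$ and $|w'|\lesssim\delta^{-2}$. Thus $\|wu\|_{BV}\lesssim a_z^\nu$. A direct bound and (H4) give, respectively, the two bounds in
$$\Big|\int wu\,dV\Big|\lesssim\min(a_zc_z^\nu,\ c_za_z^\nu). \tag{9}$$
The expectation of the right side is at most $\Phi$.

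Next, let $p_u$ and $p_V$ be the Taylor polynomials of degree $m$ of $u$ and $V$ at zero. Write
$$uV'=p_up_V'+(u-p_u)V'+p_u(V'-p_V').$$
The first term is a polynomial of degree at most $2m$ with no constant term, so its integral against $w$ vanishes. On $[0,\delta]$,
$$|u-p_u|\lesssim\delta^s,\qquad |p_u|\lesssim\delta a_z^\nu+\delta^s,\qquad |V'-p_V'|\lesssim\delta^{s-1}.$$
Hence $|\int wu\,dV|\lesssim\delta^s(a_z^\nu+c_z^\nu+\delta^{s-1})$.

If $\delta^s\le a_z$, then $\delta^{s-1}\le a_z^\nu$. Otherwise (9) gives the bound $\delta^sc_z^\nu$. In both cases $|\int wu\,dV|\lesssim\delta^s(a_z^\nu+c_z^\nu)$, and the expectation is $\lesssim g\delta^s$. This proves (a).

*Part (b).* By (a), $\hat\beta_\delta$ lies in the interior of $\Theta$ with probability tending to one. By (8), the Jacobian of the score is nonsingular with probability tending to one. An interior minimizer of the squared norm is then a root, and (8) gives
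$$\hat\beta_\delta-\beta=\{\hat\mu\,\mathrm{Id}+o_p(1)\}^{-1}\mathbb P_nS(\beta;w).$$
Since $t|w|$ and $\int|w|$ are bounded, so is $S_j(\beta;w)-\zeta_j$. Therefore
$$\mathbb P_nS_j(\beta;w)=(\mathbb P_n-E)\zeta_j+O_p(n^{-1/2})+O\{B(\delta)\}.$$
Both remainders are $o_p\{(n\delta)^{-1/2}\}$.

We have $|\zeta_j|\lesssim1/\delta$, $|E\zeta_j|\lesssim1$, and $\zeta_j\zeta_l=0$ for $j\ne l$. Since $h_j\ge\eta$ and $|A-\hat\pi|\ge\eta$, we also have $E\zeta_j^2\asymp1/\delta$. The standardized summands are thus $O\{(n\delta)^{-1/2}\}$, and the correlations between components tend to zero. Lindeberg's theorem applies. Finally, $\mathbb P_n\zeta_j^2/E\zeta_j^2$ has mean 1 and variance $O\{1/(n\delta)\}$, which justifies the studentization.

*Part (c).* Under the stated condition,
$$E\{Y(t)\mid A,Z\}=1+O(t),\qquad E\{dN_j(t)\mid A,Z\}=h_j(t\mid A,Z)\{1+O(t)\}\,dt .$$
Consequently
$$ES_j(\beta;w_\delta)=\delta^{-1}E\big[(\pi-\hat\pi)\{\Lambda_j(\delta,Z)-\hat\Lambda_j(\delta,Z)\}\big]+O(\delta).$$
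In absolute value this is $\lesssim b\min(c/\delta,1)+\delta$. The rest of the argument used only $P(X\le\delta)\lesssim\delta$ and bounds on the event subdensities near zero, and these remain valid. $\square$

#### Proof of Theorem 2

Theorem 1(a) gives $\tilde\beta-\beta=O_p(n^{-1/2})$. Fix $j$ and put
$$f_\theta=S_j\{\theta;\hat\omega_j(\theta)\},\qquad i_\theta=\int\hat\omega_j(\theta)\hat H(t;\theta)AY\,dt .$$
Both are bounded and Lipschitz in $\theta$, uniformly in $n$ and in the data. As a function of time, $\hat\omega_j(\theta)$ satisfies $\|\hat\omega_j(\theta)\|_{BV}\lesssim k_n$.

*Step 1: the weights.* The function $\bar\lambda_j$ differs from the interval averages of $\lambda_j$ by $O(k_nc_z)$. Those averages converge to $\lambda_j$ in $L_2(dt\times P)$. It follows that $\hat\omega_j(\beta)\hat H(\cdot;\beta)\to\omega_jH$ in $L_2(dt\times P)$. Conditioning on $Z$ as in Lemma 1 shows that
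$$I_j=E\int\omega_j^2H^2Yh_j\,dt=E\int\omega_jG\pi(1-\pi)\,dt=E\int\omega_jHAY\,dt>0 .$$
Hence $\hat I_j$ and $(Ei_\theta)|_{\theta=\tilde\beta}$ both converge to $I_j$ in probability.

*Step 2: the empirical process.* At $\theta=\beta$,
$$f_\beta-S_{\mathrm{eff},j}=\int(\hat\omega_j\hat H-\omega_jH)\,dM_j+\int_0^X\hat\omega_j\hat H\,d(\Lambda_j-\hat\Lambda_j).$$
The first term tends to zero in $L_2$ by Step 1 and the martingale isometry. The second is $O(k_nc_Z)$ by (H4), so it also tends to zero in $L_2$.

For a uniformly Lipschitz family indexed by a subset of $\mathbb R^J$, the bracketing maximal inequality gives
$$E\sup_{|\theta-\beta|\le r}|n^{1/2}(\mathbb P_n-E)(f_\theta-f_\beta)|\lesssim r$$
(van der Vaart, 1998, Example 19.7 and Corollary 19.35). Thus
$$(\mathbb P_n-E)f_\theta\big|_{\theta=\tilde\beta}=\mathbb P_nS_{\mathrm{eff},j}+o_p(n^{-1/2}).$$

*Step 3: the mean.* Put $v_\theta=\pi(1-\hat\pi)e^{\hat\Gamma-\Gamma}\{e^{(\theta_+-\beta_+)t}-1\}$. The calculation in Lemma 1 gives
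$$Ef_\theta=(\beta_j-\theta_j)Ei_\theta+E\int\hat\omega_j(\theta)(\pi-\hat\pi+u+v_\theta)\,dV_j .$$
We bound the three parts of the integral using (7) and (H4).

- The part containing $\pi-\hat\pi$ is $O(k_nb_zc_z)$.
- The part containing $u$ is $O\{\min(a_zc_z^\nu,\ k_nc_za_z^\nu)\}$.
- The part containing $v_\theta$ is $O(k_nc_z|\theta-\beta|)$, because $\|v_\theta\|_{BV}\lesssim|\theta-\beta|$.

The expectation of the integral is therefore $O\{k_n(b_nc_n+\Phi_n+c_n|\theta-\beta|)\}$. At $\theta=\tilde\beta$ this is $o_p(n^{-1/2})$.

Together the three steps give
$$\mathbb P_nf_{\tilde\beta}=\mathbb P_nS_{\mathrm{eff},j}-I_j(\tilde\beta_j-\beta_j)+o_p(n^{-1/2}).$$
Substituting this in the definition of $\hat\beta_j^{\mathrm{eff}}$ completes the proof. $\square$

#### Proof of Theorem 3

Since $n^{-1/2}/\delta_n\asymp\delta_n^s$, Theorem 1(a) gives
$$E|\hat\beta_{\delta_n}-\beta|\lesssim(n\delta_n)^{-1/2}+b_nc_n/\delta_n+\delta_n^s=O(\delta_n^s).$$
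Part (a) follows from the triangle inequality. Under the condition in (b), $|\check\beta-\hat\beta_{\delta_n}|=O_p(\delta_n^s)$. Hence $\check\beta$ lies in the ball with probability tending to one. $\square$

### 6.3 Upper bound in Theorem 4

With $\delta=\delta_0$, Theorem 1(a) gives the bound $n^{-1/2}+bc+\Phi$. This suffices if $\Phi=0$, so assume $\Phi>0$. With $\delta=\min\{\delta_0,(ng^2)^{-1/(2s+1)}\}$, it gives the bound $n^{-1/2}+bc^\nu+\Psi$.

It remains to obtain the bound $\Phi/\ell$ when $s>1$ and $\rho_*<q$, since otherwise $\ell\asymp1$. In this case $c<a=q^s$, $g=a/q$ and $\Phi=cg$. Put $\ell'=\log(1+q/\rho_*)\asymp\ell$ and
$$w(t)=\frac{1\{t\le\delta_0q\}}{\ell'\,(t+\delta_0\rho_*)}.$$
This weight satisfies Lemma 2. By (H4) and the definition of $\rho_*$,
$$n^{-1/2}\Big(\int w^2\Big)^{1/2}\lesssim\frac{(n\rho_*)^{-1/2}}\ell\le\frac\Phi\ell,\qquad E\Big|(\pi-\hat\pi)\int w\,dV\Big|\lesssim\frac{bc}{\ell\rho_*}\le\frac\Phi\ell .$$

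For the remaining part of (5), let $\tilde u(x)=u(qx)$ for $x\in[0,1]$. By (H2), $\|\tilde u\|_s\lesssim a_z+q^s=a_z+a$. Moreover $|\tilde u(x)/x|\le\|\tilde u\|_s$, and
$$\Big|\frac d{dx}\frac{\tilde u(x)}x\Big|=x^{-2}\Big|\int_0^x\{\tilde u'(x)-\tilde u'(y)\}\,dy\Big|\le\|\tilde u\|_s\,x^{\min(s,2)-2}.$$
The right side is integrable because $s>1$. So $\|u(t)/t\|_{BV}\lesssim(a_z+a)/q$ on $[0,q]$.

The factor $t/(t+\delta_0\rho_*)$ is monotone and at most 1. Hence (H4) gives
$$E\Big|\int wu\,dV\Big|\lesssim\frac{E\{c_Z(a_Z+a)\}}{\ell q}\lesssim\frac{cg}\ell=\frac\Phi\ell .$$
Lemma 2 completes the proof. $\square$

### 6.4 Proofs of the lower bounds

Let $Q$ be a law of $(A,T,\epsilon,C)$. Call it *$(a,b,c)$-admissible* if adjoining an independent uniform $Z$ gives a member of $\mathcal P_0(a,b,c)$. For a finite family of such laws, $\bar Q$ denotes the average of their observed-data distributions. In all the laws below, the causes $j\ge2$ have hazard 1. We index the arms by $\sigma=2A-1$.

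**Lemma 3.** *Let one finite family be $(a,b,c)$-admissible with $\beta_1=2\Delta$. Let another be $(a',b',c')$-admissible with $\beta_1=0$. Denote their averages by $\bar Q$ and $\bar Q'$. Then, for every estimator,*
$$\sup_{\mathcal P_0(a,b,c)}P(|\hat\beta-\beta|\ge\Delta)+\sup_{\mathcal P_0(a',b',c')}P(|\hat\beta-\beta|\ge\Delta)\ge1-\mathrm{TV}(\bar Q^{\otimes n},\bar Q'^{\otimes n}).$$

*Proof.* Cut $[0,1]$ into $M$ equal cells. Independently in each cell, draw a member of the first family uniformly, and use it as the conditional law given $Z$. The constraints are pointwise in $z$, so every resulting law lies in $\mathcal P_0(a,b,c)$.

With probability at least $1-n^2/M$, the $Z_i$ occupy distinct cells. Given such $Z_i$, the remaining data are independent with law $\bar Q$. The mixture distribution of the sample is therefore within $n^2/M$, in total variation, of $(\mathrm{Unif}\times\bar Q)^{\otimes n}$. The same holds for the second family.

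The events $\{|\hat\beta_1-2\Delta|<\Delta\}$ and $\{|\hat\beta_1|<\Delta\}$ are disjoint. So the two error probabilities under the mixtures sum to at least $1-\mathrm{TV}(\bar Q^{\otimes n},\bar Q'^{\otimes n})-2n^2/M$. Let $M\to\infty$. $\square$

Let $D(0)=0$ and $|D'|<1$. Denote by $Q^D$ the observed-data law with equally likely arms, censoring hazard 1, and cause-1 hazard $1+\sigma D'(t)$. The law $Q^0$ has $\beta=0$ and is $(0,0,0)$-admissible.

If only the cause-1 hazard of $Q^0$ is changed, from 1 to $h$, the Kullback–Leibler divergence from $Q^0$ is
$$E\int Y(h\log h-h+1)\,dt\le\max_\sigma\int(h-1)^2\,dt .$$
By Pinsker's inequality,
$$n\max_\sigma\int(h-1)^2\,dt\le\tfrac12\quad\Longrightarrow\quad\text{the $n$-sample laws are within $\tfrac12$ in total variation.} \tag{10}$$

The next two lemmas produce $Q^D$ as an exact mixture. The first uses selection by censoring, and the second uses confounding at baseline only.

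**Lemma 4.** *Let $U,W:[0,1]\to\mathbb R^4$ satisfy $W(0)=0$ and*
$$\begin{gathered}\|U\|_s+\|W\|_s\lesssim1,\qquad \|U\|_\infty\lesssim a,\qquad |U(0)|\lesssim b,\qquad \|W\|_\infty\lesssim c,\\ 0\le U\cdot W'\le\Delta\le a\wedge c .\end{gathered} \tag{11}$$
*For every sufficiently small constant $\kappa>0$ there is an $(a,b,c)$-admissible family with $\beta_1=2\kappa^2\Delta$ and average $Q^D$, where $D'=\kappa^2(\Delta-U\cdot W')$.*

*Proof.* Replace $(U,W,\Delta)$ by $(\kappa U,\kappa W,\kappa^2\Delta)$, so that $D'=\Delta-U\cdot W'$. For $\xi\in\{-1,1\}^4$, define $Q_\xi$ by taking $C$ independent of $(T,\epsilon)$ given the arm, with
$$Q_\xi(\text{arm }\sigma,\ C>t)=\tfrac12e^{-t+\sigma\{\Delta t-D(t)\}}\big[1+\sigma U(t)\cdot\{\xi-W(t)\}\big],$$
$$\exp\Big\{-\int_0^th_1(x\mid\sigma)\,dx\Big\}=e^{-t-\sigma\Delta t}\{1+\xi\cdot W(t)\}.$$
Thus $\beta_1=2\Delta$, $\pi=\{1+U(0)\cdot\xi\}/2$, and
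$$\Lambda_1(t)-t=-\Delta t-\log\{1+\xi\cdot W(t)\},$$
$$\Lambda_c(t\mid\sigma)-t=-\sigma\int_0^tU\cdot W'-\log\frac{1+\sigma U(t)\cdot\{\xi-W(t)\}}{1+\sigma U(0)\cdot\xi}.$$

Both right sides vanish at zero, and by (H1) they have $\|\cdot\|_s$ norm $O(\kappa)$. For small $\kappa$, all hazards are therefore positive and Assumption 1 holds. By (11), their uniform norms are $O(\kappa c)$ and $O(\kappa a)$ respectively, and $|\pi-1/2|=O(\kappa b)$. So $Q_\xi$ is admissible.

For uniform $\xi$ we have $E\xi=0$ and $E\xi\xi^\top=\mathrm{Id}$. Hence
$$E_\xi\big[\{1+\sigma U\cdot(\xi-W)\}(1+\xi\cdot W)\big]=1,\qquad E_\xi\big[\{1+\sigma U\cdot(\xi-W)\}\,\xi\cdot W'\big]=\sigma U\cdot W'.$$
By the first identity, the average probability of being in arm $\sigma$ and at risk at time $t$ is
$$y_\sigma(t)=\tfrac12e^{-(J+1)t-\sigma D(t)}.$$
By both identities, the average subdensity of an observed cause-1 event is
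$$y_\sigma\,(1+\sigma\Delta-\sigma U\cdot W')=y_\sigma\,(1+\sigma D').$$
For each other cause it is $y_\sigma$. These functions determine the observed-data law, and they are those of $Q^D$. $\square$

**Lemma 5.** *There is a constant $\kappa_1>0$ with the following property. Let $0<b\le1$, $\Delta\ge0$, $D(0)=0$ and $F(t)=\Delta t-D(t)$. Suppose that*
$$\Delta+\|F\|_s/b\le\kappa_1,\qquad \Delta+\|F\|_\infty/b\le\kappa_1c .$$
*Then there is a $(0,b,c)$-admissible family with $\beta_1=2\Delta$ and average $Q^D$.*

*Proof.* For $\xi=\pm1$, give arm $\sigma$ probability $(1+\sigma\xi b/2)/2$, let the censoring hazard be 1, and set
$$\exp\Big\{-\int_0^th_1(x\mid\sigma)\,dx\Big\}=e^{-t-\sigma\Delta t}\{\cosh F(t)+(2\xi/b)\sinh F(t)\}.$$
Then $\beta_1=2\Delta$. By (H1),
$$\|\Lambda_1-t\|_s\lesssim\Delta+\|F\|_s/b,\qquad \|\Lambda_1-t\|_\infty\lesssim\Delta+\|F\|_\infty/b .$$
This gives positive hazards and admissibility when $\kappa_1$ is small. Finally,
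$$E_\xi\big[(1+\sigma\xi b/2)\{\cosh F+(2\xi/b)\sinh F\}\big]=e^{\sigma F}.$$
So the average at-risk probability is $\frac12e^{-(J+1)t-\sigma D(t)}$. The hazards of censoring and of the causes $j\ge2$ equal 1 for both values of $\xi$. Hence the average is $Q^D$. $\square$

#### Lower bound in Theorem 4

Suppose that an admissible family has $\beta_1=2\Delta$, and that its average is within $1/2$ of $Q^0$ in $n$-sample total variation. Then Lemma 3 and Markov's inequality give $R_n\ge\Delta/4$. We apply this to each of the three terms in (6).

*Step 1: the terms $n^{-1/2}$ and $bc$.* For the first term, change only $\beta_1$ in $Q^0$, to $n^{-1/2}/2$, and use (10). For the second, apply Lemma 5 with $D=0$ and $\Delta$ a small constant multiple of $bc$.

*Step 2: reduction of the third term.* We may assume $a,c>0$. If $s=1$ and $a>c$, replace $a$ by $c$. This shrinks the class and leaves (6) unchanged. Put
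$$\Delta=\min\{\Phi/\ell,\ \max(bc^\nu,\Psi)\}\le a\wedge c .$$
By Lemma 4 and (10), it suffices to find $U,W$ satisfying (11), and $\rho_0\ge0$, such that
$$U\cdot W'=\Delta\ \text{ on }[\rho_0,1],\qquad n\rho_0\Delta^2\le1. \tag{12}$$
We shall use the equivalence
$$\Delta\le\Psi\iff n(\Delta/g)^{1/s}\Delta^2\le1. \tag{13}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 0 on $[0,1/2]$ and 1 on $[1,\infty)$. Let $\varphi=1-\chi^2$. Note that $g=q^{s-1}$ and $\Phi=ac/q$. In every case take
$$(U_1,U_2)=a\,\chi(t/q)\,\big(\cos(t/q),\ \sin(t/q)\big),$$
$$(W_1,W_2)=\frac{\Delta q}a\,\chi(t/q)\,\big(\sin(t/q),\ -\cos(t/q)\big).$$
These coordinates vanish at zero. Their amplitudes satisfy $a\le q^s$ and $\Delta q/a\le c\le q^s$. By (H3) they obey the norm bounds in (11). Direct calculation gives
$$U_1W_1'+U_2W_2'=\Delta\chi^2(t/q).$$
The other two coordinates must supply $\Delta\varphi(t/q)$. Below, each $W_k$ starts at zero, and unspecified coordinates vanish.

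*Step 3: the case $a\le c$.* Here $q^s=c$, $g=c^\nu$ and $\Delta/g\le a$. Take $W_3'=g\varphi(t/q)$. Then $\|W_3\|_\infty\le gq=c$, and (H3) applies at scale $q$.

If $\Delta\le bg$, take $U_3=\Delta/g$. Then (11) and (12) hold with $\rho_0=0$.

Otherwise $\Delta\le\Psi$. Take $\rho_0=(\Delta/g)^{1/s}$ and $U_3=\rho_0^s\chi(t/\rho_0)$. Then $U_3(0)=0$, (11) follows from (H3), and (12) follows from (13).

*Step 4: the case $c<a$ and $s>1$.* Here $q^s=a$ and $\Phi=cg$. Let $\rho_1=\min(q,\rho_*)$, and define
$$\rho=\begin{cases}\rho_1&\text{if }\Delta\rho_1\le bc,\\ \rho_1(\Delta/\Phi)^{1/s}&\text{if }\Delta\rho_1>bc.\end{cases}$$
We have $\rho_1^s\ge c$ and $\log(2q/\rho_1)\lesssim\ell\le\Phi/\Delta$. In both cases, therefore,
$$\rho\le q,\qquad \Delta/g\le\rho^s,\qquad \log(2q/\rho)\lesssim\Phi/\Delta. \tag{14}$$

Take
$$U_3=g\,t\,\varphi\{t/(2q)\},\qquad W_3'=\frac\Delta{g\,t}\,\chi(t/\rho)\,\varphi(t/q).$$
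Then $U_3(0)=0$ and $\|U_3\|_\infty\le2a$, and (H3) applies to $U_3$ at scale $q$. The function $W_3'$ is supported in $[\rho/2,q]$. By (14), for $1\le k\le m+1$,
$$\|W_3^{(k)}\|_\infty\lesssim(\Delta/g)\rho^{-k}\le\rho^{s-k},\qquad \|W_3\|_\infty\le(\Delta/g)\log(2q/\rho)\lesssim c .$$
Since $\varphi\{t/(2q)\}=1$ for $t\le q$, we obtain $U_3W_3'=\Delta\chi(t/\rho)\varphi(t/q)$. So (11) holds, and $U\cdot W'=\Delta$ on $[\rho,1]$.

Suppose first that $\Delta\rho_1\le bc$. Add the coordinate
$$U_4=\Delta\rho/c,\qquad W_4'=(c/\rho)\{1-\chi(t/\rho)\}\varphi(t/q).$$
Then $U_4\le b$, $U_4\le gq=a$, and $\|W_4\|_\infty\le c\le\rho^s$. Fact (H3) applies at scale $\rho$, so (11) still holds. Now $U\cdot W'=\Delta$ everywhere, and (12) holds with $\rho_0=0$.

Suppose next that $\Delta\rho_1>bc$. We check (12) with $\rho_0=\rho$, according to which term attains $\rho_*$.

- The case $\rho_*=b/g$ cannot occur, since it would give $\Delta\rho_1\le\Phi b/g=bc$.
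- If $\rho_*=1/(n\Phi^2)$, then $n\rho\Delta^2\le n\rho_*\Phi^2=1$.
- If $\rho_*=c^{1/s}$, then $\rho_1=c^{1/s}$ and $\Delta>bc^\nu$. Hence $\Delta\le\Psi$. Since $\rho=(\Delta/g)^{1/s}$, (13) applies.

This proves (6).

*Step 5: the two equivalences.* By (6), $R_n\to0$ requires $b_nc_n\to0$. Remark 1 gives the converse.

If $b_nc_n+\Phi_n=O(n^{-1/2})$, then (6) gives $R_n=O(n^{-1/2})$. Conversely, suppose $R_n=O(n^{-1/2})$. Then $bc$ and $\min(\Phi/\ell,\Psi)$ are both $O(n^{-1/2})$. Since $\ell\le\log(e+n\Phi^2)$, a bound on $n^{1/2}\Phi/\ell$ implies a bound on $n^{1/2}\Phi$. So does a bound on $n^{1/2}\Psi=(n^{1/2}g)^{1/(2s+1)}$, because $\Phi\le g$. $\square$

#### Proof of Theorem 5

Let $\rho=c^{1/(s+1)}$. Apply Lemma 4 with errors $(1,0,1)$, with $\rho^s$ in place of $\Delta$, and with the single nonzero coordinate
$$U_1=\rho^s\chi(t/\rho),\qquad W_1=t .$$
This gives a $(1,0,1)$-admissible family with $\beta_1=2\kappa^2\rho^s$ and average $Q^D$, where $D'=\kappa^2\rho^s\{1-\chi(t/\rho)\}$.

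We have $\|D\|_\infty\le\kappa^2\rho^{s+1}=\kappa^2c$, and $\|D\|_s\lesssim\kappa^2$ by (H3). For small $\kappa$, Lemma 5 with $b=1$ and $\Delta=0$ therefore gives a $(0,1,c)$-admissible family with $\beta_1=0$ and the same average $Q^D$. Lemma 3 proves the theorem with $\kappa_0=\kappa^2$. $\square$
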